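\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\disth}{d_{\scriptscriptstyle{\mathrm{H}}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pro}{\mathtt{P}}
\newcommand{\Ca}{\mathtt{C}}
\newcommand{\Com}{\mathbb C}
\newcommand{\Hy}{\mathbb H^3}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{{\bf $\eps$-Distortion Complexity for Limit Sets\\ of Finitely Generated Kleinian Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the length of the shortest program which draws the limit set of a finitely generated Kleinian group within Hausdorff distance $\eps$. For every such group and every $\delta>0$ this length is $O(\eps^{-1/3-\delta})$, and it is $O(\eps^{-1/4-\delta})$ if the group has no parabolic elements. Neither exponent can be lowered. The exponent $1/3$ is attained by singly degenerate punctured torus groups with almost every ending lamination. The exponent $1/4$ is attained, along a sequence of scales, by some genus two surface groups without parabolics. The upper bounds rest on a geometric theorem: the convex core of a hyperbolic $3$-manifold with finitely generated fundamental group has exponential volume growth rate at most $1/2$.

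\bigskip

\noindent {\bf keywords}: Kolmogorov complexity, Kleinian groups, limit sets, convex core, volume growth, continued fractions.
\end{abstract}

\section{Introduction}

A few lines of code and a handful of numbers are often enough to put a very intricate fractal on a screen. One would like to know how much information such a picture really contains. The limit sets of Kleinian groups are a good place to ask: they are defined by finitely many M\"obius maps, they range from Cantor sets to sets of dimension two, and some of them are notoriously hard to draw \cite{MSW}.

Bonanno, Chazottes and Collet \cite{BCC} measured this information by the $\eps$-distortion complexity, the number of bits in the shortest program whose output is within Hausdorff distance $\eps$ of the set (see also \cite{Collet}). For Cantor sets generated by polynomial contractions they obtained the bound $const\times\log(\eps^{-1})$, which is the cost of writing down the coefficients. They found a power law for $C^k$ contractions, which depend on infinitely many parameters. Its exponent is $D/k$, where $D$ is the box counting dimension. Their results concern uniformly contracting systems, and leave open what can happen when a system has finitely many parameters but is not hyperbolic.

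Here we determine the largest possible exponent in the class of all finitely generated Kleinian groups. Every limit set in this class has complexity at most $const\times\eps^{-1/3-\delta}$, for any $\delta>0$, whatever the number of generators (the constant depends on the group and on $\delta$). Two generators already suffice to reach this exponent: singly degenerate punctured torus groups satisfy the lower bound $const\times\eps^{-1/3}$ for almost every ending lamination. For groups whose conformal boundary is compact, in particular for groups without parabolics, the upper bound improves to $const\times\eps^{-1/4-\delta}$. The exponent $1/4$ is attained as well, at all small scales by some groups with compact conformal boundary, and along a sequence of scales by some groups without parabolics.

The exponents have a geometric origin. Put $R=\log(\eps^{-1})$. The picture only depends on those points of the convex core of the quotient manifold whose distances $t$ to a base point and $s$ to the boundary of the core satisfy $t+s\le R$. We show that the core grows at most like $e^{t/2}$ around the base point and like $e^{s}$ around any other point, up to subexponential factors. The two bounds balance at $e^{R/3}$. If the boundary is compact, the first bound applies on both sides and gives $e^{R/4}$. For the lower bounds we read the continued fraction of the ending lamination from the positions of the small holes in the picture.

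Earlier work on drawing conformal fractals is mostly concerned with computability and running time. Julia sets can be non-computable \cite{BY} or arbitrarily slow to compute \cite{RY}, but this says nothing about the length of a description. On the other hand, a polynomial time algorithm reads few digits of the parameter, so that by \cite{DY} almost every real quadratic Julia set has complexity polynomial in $\log(\eps^{-1})$. The closest geometric result is the Volume Growth Theorem of Brock, Canary and Minsky \cite{BCM}, conjectured by McMullen and also proved by Bowditch. It gives polynomial growth for the thick part of the core in its own path metric. We need the metric of the manifold, in which cusps and tubes are exponential shortcuts. A direct conversion then gives a rate which increases with the topology, whereas our rate $1/2$ is universal. We rely on tameness \cite{Agol,CG}, on Canary's interpolation of surfaces \cite{Can96} and on Minsky's description of punctured torus groups \cite{Minsky}. The scheme of the lower bounds, a count of programs followed by the Borel--Cantelli lemma, is that of \cite{BCC}.

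Section \ref{sec:def} contains the definitions and the statements, and Section \ref{sec:proofs} the proofs.

\section{Definitions and results}\label{sec:def}

We equip the Riemann sphere with the angular distance and write $\disth$ for the corresponding Hausdorff distance. The following definition is taken from \cite{BCC}.

\begin{defn}
The $\eps$-distortion complexity of a non-empty compact subset $F$ of the sphere is
$$
\Delta(F,\eps)=\min\{\ell(\Pro):\disth(\Ca(\Pro),F)<\eps\}.
$$
Here $\Pro$ ranges over the binary programs, for a fixed universal Turing machine, whose output is a finite set $\Ca(\Pro)\subset\mathbb Q(i)\cup\{\infty\}$, and $\ell(\Pro)$ is the length of $\Pro$.
\end{defn}

\begin{remark}\label{rem:mob}
For a M\"obius map $g$ there is a constant $c$ with $\Delta(gF,c\eps)\le\Delta(F,\eps)+c\log(\eps^{-1})$ for small $\eps$, since a rational approximation of $g$ can be added to the program. All the estimates below are therefore invariant under conjugation.
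\end{remark}

A \emph{Kleinian group} is a discrete subgroup $\Gamma$ of $\mathrm{PSL}_2(\Com)$. It acts on hyperbolic space $\Hy$. Its \emph{limit set} $\Lambda$, which we assume non-empty, is the set of accumulation points of an orbit on the sphere. We denote by $\Omega$ the complement of $\Lambda$. If $\Gamma$ is finitely generated and non-elementary, the \emph{conformal boundary} $\Omega/\Gamma$ is a finite union of compact surfaces with finitely many punctures, and punctures come from parabolic elements \cite{Ahlfors}.

\begin{notation}
As in \cite{BCC}, $f\preccurlyeq g$ means that $f(\eps)/g(\eps)$ stays bounded as $\eps\to0$. The bound may depend on the group and on $\delta$.
\end{notation}

We begin with the upper bounds.

\begin{thm}\label{thm:upper}
Let $\Gamma$ be a finitely generated Kleinian group. For any $\delta>0$,
\begin{equation}\label{up3}
\Delta(\Lambda,\eps)\preccurlyeq\eps^{-\frac13-\delta}.
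\end{equation}
Moreover, if $\Omega/\Gamma$ is compact, in particular if $\Gamma$ has no parabolic elements, then
\begin{equation}\label{up4}
\Delta(\Lambda,\eps)\preccurlyeq\eps^{-\frac14-\delta}.
\end{equation}
\end{thm}

The lower bounds require some terminology. Let $\Gamma$ be finitely generated, torsion-free and non-elementary, and let $M=\Hy/\Gamma$. The \emph{convex core} $C\subset M$ is the quotient of the convex hull $\tilde C$ of $\Lambda$. The manifold obtained by removing the cusps from $M$ has finitely many ends. Such an end is \emph{degenerate} if all its neighbourhoods meet $C$.

We call a degenerate end a \emph{punctured torus end} if it has a neighbourhood which is the product of a one-holed torus and a half-line, and whose fundamental group injects into $\Gamma$. The image is a \emph{punctured torus group}: it is free on two generators $A,B$ with parabolic commutator. Give the slope $p/q$ to the simple closed curve with homology class $p[A]+q[B]$. The slopes of the curves whose geodesics leave the end converge to an irrational number $\theta$, the ending lamination \cite[Section 3]{Minsky}. The generators can be chosen so that $\theta\in(0,1)$, and we then say that the end \emph{has slope $\theta$}.

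\begin{thm}\label{thm:lower}
There is a set $\Theta\subset(0,1)$ of irrational numbers, of full Lebesgue measure, with the following property. Let $\Gamma$ be a finitely generated torsion-free Kleinian group with $\Omega\neq\emptyset$, which has a punctured torus end of slope $\theta\in\Theta$.
\begin{enumerate}[(i)]
\item If the commutator of the generators of this end preserves a round disc contained in $\Omega$, then $\eps^{-1/3}\preccurlyeq\Delta(\Lambda,\eps)$.
\item If $\Omega/\Gamma$ is compact and all degenerate ends are punctured torus ends, then $\eps^{-1/4}\preccurlyeq\Delta(\Lambda,\eps)$.
\end{enumerate}
\end{thm}

It follows that the exponents in Theorem \ref{thm:upper} are optimal. We set
$$
e(\Gamma,\eps)=\frac{\log\Delta(\Lambda,\eps)}{\log(\eps^{-1})}.
$$

\begin{thm}\label{thm:sharp}
\begin{enumerate}[(a)]
\item For each $\theta\in\Theta$ there are punctured torus groups with $\Omega\ne\emptyset$ and with an end of slope $\theta$, and all of them satisfy $\lim_{\eps\to0}e(\Gamma,\eps)=1/3$.
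\item Some closed surface groups of genus two with $\Omega/\Gamma$ compact satisfy $\lim_{\eps\to0}e(\Gamma,\eps)=1/4$.
\item Some closed surface groups of genus two without parabolic elements satisfy $\limsup_{\eps\to0}e(\Gamma,\eps)=1/4$.
\end{enumerate}
\end{thm}

\begin{remark}
The groups in (a) include groups generated by $z\mapsto z+2$ and $z\mapsto\sigma+1/z$, with $\sigma$ on the boundary of the Maskit slice. A single complex parameter thus produces a power law. All the limit sets in Theorem \ref{thm:sharp} have dimension two \cite{BJ}, so the exponent is not a function of the dimension.
\end{remark}

\begin{remark}
We do not determine the factors of order $\eps^{-o(1)}$ in Theorem \ref{thm:upper}, nor whether the upper limit in (c) can be replaced by a limit.
\end{remark}

Our last statement is the geometric estimate behind the previous ones. We write $B(y,t)$ for the closed ball of centre $y$ and radius $t$.

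\begin{thm}\label{thm:growth}
Let $M=\Hy/\Gamma$, with $\Gamma$ finitely generated, torsion-free and non-elementary. Let $o\in C$ and $\delta>0$. There is a constant $c$ such that, for all $t\ge0$,
\begin{enumerate}[(a)]
\item $C\cap B(o,t)$ can be covered by $c\,e^{(\frac12+\delta)t}$ unit balls;
\item for every $y\in C$, the set $C\cap B(y,t)$ can be covered by $c\,e^{(1+\delta)t}$ unit balls.
\end{enumerate}
In particular the volume of $C\cap B(o,t)$ is at most $e^{t/2+o(t)}$.
\end{thm}

The rate in (a) is attained whenever there is a punctured torus end, see Remark \ref{rem:rate}.

\section{Proofs}\label{sec:proofs}

From now on $\Gamma$ is finitely generated, non-elementary and torsion-free. This is no loss in Theorem \ref{thm:upper}. An elementary group has at most two limit points, and by Selberg's lemma we may pass to a torsion-free subgroup of finite index, which changes neither $\Lambda$ nor the compactness of $\Omega/\Gamma$. Implied constants may depend on $\Gamma$ and $\delta$ unless they are said to be absolute. Theorem \ref{thm:growth} is proved last, independently of the other three.

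Fix $\mu\in(0,1)$ such that $3\mu$ is less than the Margulis constant and $\mu$ is not the length of a closed geodesic. The \emph{thin part} of $M$ consists of the points lying on an essential loop of length at most $\mu$. Its components are cusps and tubes. They lift to horoballs and solid cylinders, which are convex and, by the Margulis lemma, more than $\mu$ apart. Hence two thin points at distance at most $\mu$ are joined inside one component by a path of length at most $\mu$. The \emph{depth} of a point in a component $T$ is its distance to $\partial T$. The \emph{thick part} is the closure of the complement of the thin part, and $Z$ is its intersection with $C$. We fix $o\in Z$ and a lift of it, also called $o$.

For $E\subset M$ let $N(E)$ be the least number of sets of diameter at most $\mu$ which cover $E$. Up to a constant factor, this is the number of unit balls needed.

The boundary $\partial C$, with its path metric, is a hyperbolic surface of finite area homeomorphic to $\Omega/\Gamma$, and the loops around its cusps are parabolic \cite{Ahlfors,EM}. (If $C$ is two-dimensional, one uses its double.) Let $\tau(y)$ be the depth of $y$ if $y$ lies in a cusp of $M$, and $0$ otherwise. A point $y$ at intrinsic distance $s$ up a cusp of $\partial C$ lies on a parabolic loop of length $O(e^{-s})$. Hence $s\le\tau(y)+O(1)\le d(o,y)+O(1)$, and therefore
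\begin{equation}\label{bdry}
d(o,y)\le\tau(y)+O(1)\quad\text{for }y\in\partial C,\qquad N(\partial C\cap B(o,R))=O(1+R).
\end{equation}
In particular $\partial C\cap Z$ is bounded.

Two lemmas about the thin part will serve in several places.

\begin{lemma}\label{lem:thin}
Let $T$ be a component of the thin part.
\begin{enumerate}[(a)]
\item Two points of $\partial T$ joined in $T$ by a path of length $u$ are joined in $\partial T$ by a path of length at most $\pi\sinh(u/2)$.
\item Let $T(y,u)$ be the set of points joined to $y\in T$ by a path in $T$ of length at most $u$. Then $N(T(y,u))=O((1+u)e^u)$. If $y\in\partial T$, then $N(T(y,u))=O((1+u)e^{u/2})$. The constants do not depend on $T$ or $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The surface $\partial T$ is flat. Lift the path. On a horosphere, points at hyperbolic distance $d$ are at flat distance $2\sinh(d/2)$. On a cylinder of radius $r$, points separated by $h$ along the axis and by an angle $\varphi\in[0,\pi]$ satisfy
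$$
\sinh^2\frac d2=\cosh^2r\,\sinh^2\frac h2+\sinh^2r\,\sin^2\frac\varphi2\ \ge\ \frac{h^2\cosh^2r+\varphi^2\sinh^2r}{\pi^2}.
$$
The last numerator is the square of the flat distance. This proves (a).

Applied to a loop of length $\mu$, the same computation shows that $\partial T$ has a closed flat geodesic of length $O(1)$. A flat ball of radius $\ell$ in $\partial T$ is thus contained in the image of a rectangle with sides $O(1)$ and $2\ell$. The radial projection from $\partial T$ to the points of depth $v$ is $2e^{-v}$-Lipschitz, so the projection of this ball has $N=O(1+\ell e^{-v})$.

Let $y$ have depth $v_0$. By (a), the points of $T(y,u)$ with depth in $[v,v+1]$ lie radially over a flat ball of radius $\ell=O(e^{(v_0+u+v)/2})$. They form a set with $N=O(1+e^{(u+v_0-v)/2})$. Only integers $v\ge0$ with $|v-v_0|\le u+1$ occur, and (b) follows by summation.
\end{proof}

A \emph{$D$-chain} is a finite sequence of points of $Z$ with consecutive distances at most $D$. A geodesic segment with endpoints in $Z$ lies in $C$. Its maximal subsegments in the thin part are its \emph{crossings}. Their endpoints belong to $Z$.

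\begin{lemma}\label{lem:chain}
There is $D_0$ such that the endpoints of any crossing of length $u$ are joined by a $D_0$-chain with $O(e^{u/2})$ steps. If a geodesic segment with endpoints in $Z$ has length at most $t$, and all its crossings have length at most $u$, then its endpoints are joined by a $D_0$-chain with $O((1+t)e^{u/2})$ steps.
\end{lemma}

\begin{proof}
Take $D_0\ge1$ larger than the diameter of $\partial C\cap Z$. Follow the path given by Lemma \ref{lem:thin}(a) in unit steps. If it leaves $C$, jump from its first to its last point on $\partial C$. For the second claim, note that there are at most $1+t/\mu$ crossings.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We may assume that $\Omega\ne\emptyset$ and that $\eps$ is a small power of $2$. For $y\in\Hy$ let $d_y$ be the angular distance on the sphere as seen from $y$. Recall that $d_y\le e^{d(y,y')}d_{y'}$. By Remark \ref{rem:mob} we may assume that $d_o$ is the usual distance. Put
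$$
R=\log(\eps^{-1})+4,\qquad \eta=e^{-R}/10 .
$$
The program will erase from the sphere the images of a few discs under a large set of group elements.

\medskip
\noindent{\bf The discs.} Take a maximal $1$-separated subset of $\partial C\cap B(o,R)$ and lift each of its points as close to $o$ as possible. By \eqref{bdry} we obtain a set $Y\subset\tilde C$ of $O(R)$ points, all within distance $R$ of $o$. For $y\in Y$ choose $O(1)$ points which are $1/10$-dense, for $d_y$, in $\{z:d_y(z,\Lambda)\ge1/5\}$. Let $\mathcal D_y$ be the family of open discs of $d_y$-radius $1/5$ around them. These discs lie in $\Omega$.

\begin{lemma}\label{lem:discs}
If $d_o(z,\Lambda)\ge\eps/2$, there are $y\in Y$, $D\in\mathcal D_y$ and $\gamma\in\Gamma$ such that $d(o,\gamma y)\le R$ and $\gamma D$ contains the open disc of centre $z$ and radius $\eta$.
\end{lemma}

\begin{proof}
Let $\rho=d_o(z,\Lambda)=d_o(z,\xi)$, with $\xi\in\Lambda$. Since $o\in\tilde C$, we have $\rho\le\pi/2$. Let $p$ be the point of the ray $[o,z)$ from which the disc of centre $z$ and radius $\rho$ is seen as a hemisphere. Then $d(o,p)=\log\cot(\rho/2)\le R-2$ and $d_p(z,\Lambda)=\pi/2$. In particular $p$ is not interior to $\tilde C$. The triangle $o,p,\xi$ has a right angle at $p$, so $p$ is within distance $1$ of the side $[o,\xi)\subset\tilde C$, hence of $\partial\tilde C$.

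It follows that $d(p,\gamma y)\le2$ for some $\gamma\in\Gamma$ and $y\in Y$. Then $d(o,\gamma y)\le R$ and $d_y(\gamma^{-1}z,\Lambda)\ge e^{-2}\pi/2>1/5$. For some $D\in\mathcal D_y$, the disc $\gamma D$ therefore contains the disc of $d_{\gamma y}$-radius $1/10$ around $z$, and so the disc of $d_o$-radius $\eta$.
\end{proof}

\noindent{\bf The group elements.} Let $\Gamma_R$ be the set of $\gamma\in\Gamma$ with $d(o,\gamma y)\le R$ for some $y\in Y$. For such a pair, the path $[o,\gamma y]\cup\gamma[y,o]$ joins $o$ to $\gamma o$ in $\tilde C$ and has length at most $2R$. It projects into
$$
V=C\cap\Big(B(o,2R/3)\cup\bigcup_{y\in Y}B(y,R/3)\Big)\subset M .
$$
By Theorem \ref{thm:growth},
\begin{equation}\label{V3}
N(V)=O\big(R\,e^{(\frac13+\delta)R}\big).
\end{equation}
If $\Omega/\Gamma$ is compact, so is $\partial C$, and $Y$ stays at bounded distance from $o$. We then take $V=C\cap B(o,R/2+O(1))$ instead, and
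\begin{equation}\label{V4}
N(V)=O\big(e^{(\frac14+\delta)R}\big).
\end{equation}

\begin{lemma}\label{lem:words}
There is a set $S\subset\Gamma$ of $O(R\,N(V))$ matrices of norm $e^{O(R)}$ such that every element of $\Gamma_R$ is a product of $O(R^2)$ elements of $S$.
\end{lemma}

\begin{proof}
Take a maximal $1$-separated subset of $V$ containing $o$. It has at most $N(V)$ points. Lift them to points $x_0=o,x_1,x_2,\dots$ at distance $O(R)$ from $o$. Whenever possible, choose one $g_{ij}\in\Gamma$ with $d(x_i,g_{ij}x_j)\le3$ and put it in $S$. For each $i$ this is possible for $O(1)$ values of $j$.

Let $\gamma\in\Gamma_R$. Cut the above path into $O(R)$ pieces of length at most $1$. Each division point is within distance $1$ of a point $\gamma_sx_{i_s}$, and we can take $o$ for the first of these and $\gamma o$ for the last. Thus $\gamma$ is the product of the $O(R)$ elements $g=\gamma_s^{-1}\gamma_{s+1}$, each of which satisfies $d(x_i,gx_j)\le3$ for some $i,j$. Then $gg_{ij}^{-1}$ moves $x_i$ by at most $6$. It remains to write every element which moves $x_i$ by at most $6$ as a product of $O(R)$ elements from a set of size $O(R)$.

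Write $x_i=ho$ with $h\in\mathrm{PSL}_2(\Com)$ of norm $e^{O(R)}$, and let $\Gamma'=h^{-1}\Gamma h$. Fix a left-invariant Riemannian metric on $\mathrm{PSL}_2(\Com)$, and $r$ such that $B(1,r)$ contains all the elements moving $o$ by at most $6$. Conjugation by $h$ is $e^{O(R)}$-Lipschitz and $\Gamma$ is discrete. Hence $\Gamma'\cap B(1,2^{-k_0}r)=\{1\}$ for some $k_0=O(R)$. For $0\le k<k_0$ let $S_k$ be a maximal $2^{-k-1}r$-separated subset of $\Gamma'\cap B(1,2^{-k}r)$. It has $O(1)$ elements, and
$$
\Gamma'\cap B(1,2^{-k}r)\subset S_k\cdot\big(\Gamma'\cap B(1,2^{-k-1}r)\big).
$$
Thus $\Gamma'\cap B(1,r)\subset S_0S_1\cdots S_{k_0-1}$. We add the sets $hS_kh^{-1}$ to $S$.
\end{proof}

\noindent{\bf The program.} Each disc of $\bigcup_y\mathcal D_y$ is the image of the unit disc under a matrix of norm $e^{O(R)}$. The program $\Pro$ contains $\eps$, the bound on the word length in Lemma \ref{lem:words}, and the entries of these matrices and of the matrices in $S$, with $O(R^3)$ digits each. A product of $O(R^2)$ matrices of norm $e^{O(R)}$ has norm $e^{O(R^3)}$, and it amplifies errors, both in the entries and on the sphere, by at most $e^{O(R^3)}$. So $\Pro$ can compute within $\eta/10$ every disc $\gamma D$, where $D$ is a stored disc and $\gamma$ is a word in $S$ of the allowed length.

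The program runs through a standard $\eta/4$-dense grid of rational points. It erases a point if it lies in one of the computed discs at distance about $3\eta/4$ or more from the boundary, and it outputs the remaining points. By Lemma \ref{lem:discs} these are within $\eps/2$ of $\Lambda$. Since all the discs $\gamma D$ lie in $\Omega$, no point within $\eta/4$ of $\Lambda$ is erased. Hence $\disth(\Ca(\Pro),\Lambda)<\eps$, while
$$
\ell(\Pro)=O\big(R^4N(V)\big).
$$
As $\delta$ is arbitrary, \eqref{V3} gives \eqref{up3} and \eqref{V4} gives \eqref{up4}. \qed

\begin{remark}
If $C$ is compact, the discs and the set $S$ can be chosen independently of $\eps$, with words of length $O(R)$. Then $O(R)$ digits suffice and $\Delta(\Lambda,\eps)\preccurlyeq\log(\eps^{-1})$, as for the polynomial Cantor sets of \cite{BCC}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:lower}}

{\bf Preliminaries.} The formulas in this paragraph go back to J{\o}rgensen \cite{Jorgensen}. A \emph{normalised pair} is a pair $A,B\in\mathrm{SL}_2(\Com)$ which freely generates a discrete group and satisfies
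$$
ABA^{-1}B^{-1}=K:=-\begin{pmatrix}1&2\\0&1\end{pmatrix}.
$$
Any pair of generators of a punctured torus group is conjugate to such a pair. The pairs $(AB,B)$, $(A,BA)$ and $(\pm A,\pm B)$ are then normalised too. The traces $x=\tr A$, $y=\tr B$, $z=\tr AB$ are non-zero, since there is no torsion, and they satisfy
\begin{equation}\label{markov}
x^2+y^2+z^2=xyz .
\end{equation}
In particular a bound on $x$ and $y$ gives a bound on $z$.

Let $c(g)$ denote the lower left entry of $g$. Taking traces in $K^{-1}A=BAB^{-1}$ and $KB=ABA^{-1}$ gives $c(A)=x$ and $c(B)=-y$, hence also $c(AB)=z$. From the identities
\begin{equation}\label{cross}
g\infty-g^{-1}\infty=\frac{\tr g}{c(g)},\qquad g\infty-h\infty=\frac{c(g^{-1}h)}{c(g)c(h)}
\end{equation}
we get $g^{-1}\infty=g\infty\pm1$ for $g=A,B,AB$, and
\begin{equation}\label{markers}
\alpha:=A\infty-B\infty-1=\frac z{xy},\qquad\beta:=AB\infty-A\infty=\frac y{xz}.
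\end{equation}
We call $A\infty$, $B\infty$, $AB\infty$ the \emph{markers} of the pair. They determine the traces up to the signs of $A$ and $B$, because $1-\alpha-\beta=x/(yz)$ and so
\begin{equation}\label{recover}
x^{-2}=\alpha\beta,\qquad y^{-2}=\alpha(1-\alpha-\beta),\qquad z=\alpha xy .
\end{equation}

By Shimizu's lemma, $|c(g)|\ge1/2$ for each $g\in\langle A,B\rangle$ which does not fix $\infty$. Thus $|x|,|y|,|z|\ge1/2$, and by \eqref{cross}
\begin{equation}\label{sep}
|g\infty-h\infty|\ge\frac1{2|c(g)c(h)|}
\end{equation}
whenever $g\infty$ and $h\infty$ are finite and distinct. The stabiliser of $\infty$ is generated by $K$, so the point $g\infty$, even modulo $2$, determines the homology class of $g$.

Given a normalised pair and positive integers $a_1,a_2,\dots$, define
\begin{equation}\label{W}
W_{-1}=A,\quad W_0=B,\quad W_k=W_{k-2}W_{k-1}^{a_k},\qquad\omega_k=W_k\infty .
\end{equation}
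The pair $(W_{k-1},W_k)$ is normalised for even $k$, and $(W_k,W_{k-1})$ is for odd $k$. The element $W_k$ represents the simple closed curve whose slope is the continued fraction $[0;a_1,\dots,a_k]$.

Minsky \cite[Theorem 4.1 and Lemma 8.2]{Minsky} proved that the curves he calls pivots have universally bounded length. If the group has an end of slope $\theta$, all but finitely many convergents of $\theta$ are pivots. So there is an absolute constant $L$ such that, if $\langle A,B\rangle$ has an end of slope $\theta=[0;a_1,a_2,\dots]$, then
\begin{equation}\label{pivot}
|\tr W_k|\le L\qquad\text{for all large }k.
\end{equation}
By \eqref{markers} there is an absolute constant $r_0$ such that the markers of a pair with $|x|,|y|\le L+1$ are within $r_0$ of one another.

\medskip
\noindent{\bf Reading partial quotients from markers.} Until $\Theta$ has been defined, all constants are absolute. A word $(a_1,\dots,a_{2m})$ is \emph{admissible} for a normalised pair if $a_1\cdots a_{2m}\le e^{10m}$ and $|\tr W_k|\le L$ for $-1\le k\le2m$.

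\begin{lemma}\label{lem:read}
There is $c_1\ge1$ with the following property. Given $m\ge1$ and three points of $\Com$, at most $c_1m^2$ words of length $2m$ are admissible for some normalised pair whose markers are within $e^{-c_1m}$ of these three points, respectively.
\end{lemma}

\begin{proof}
Fix one such pair $(A',B')$ having an admissible word. Let $(A,B)$ be any other, with admissible word $(a_1,\dots,a_{2m})$. Build $W_k$ from $(A,B)$ and $W'_k$ from $(A',B')$, using this same word for both. Let $\eta_k$ be the distance between the triple $(\tr W_{k-1},\tr W_k,\tr W_{k-1}W_k)$ and its primed version. By \eqref{recover}, the signs of $A$ and $B$ can be chosen so that $\eta_0=O(e^{-c_1m})$. We claim that there is $c_2\ge1$ such that, for $0\le k<2m$ and $a=a_{k+1}$,
\begin{equation}\label{error}
\eta_{k+1}\le c_2a^3\eta_k\qquad\text{provided that }c_2a^3\eta_k\le1 .
\end{equation}

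We use the linear recursion for traces around a curve, as in \cite{Bowditch}. Put $s=\tr W_k$ and $y_j=\tr(W_{k-1}W_k^j)$. The $k$-th triple is $(y_0,s,y_1)$, the next one is $(s,y_a,y_{a+1})$, and
$$
\begin{pmatrix}y_{j+1}\\y_j\end{pmatrix}=Q^j\begin{pmatrix}y_1\\y_0\end{pmatrix},\qquad Q=\begin{pmatrix}s&-1\\1&0\end{pmatrix}.
$$
Both triples are bounded, by admissibility and \eqref{markov}. Write $s=\lambda+\lambda^{-1}$ with $|\lambda|\ge1$. By \eqref{markov},
$$
(y_1-\lambda^{-1}y_0)(y_1-\lambda y_0)=-s^2 .
$$
Since $|s|\ge1/2$, the first factor is bounded away from zero. As $y_{a+1}-\lambda^{-1}y_a=\lambda^a(y_1-\lambda^{-1}y_0)$, we get $|\lambda|^a=O(1)$. Up to sign, each entry of $Q^j$ is a sum of at most $j+1$ powers $\lambda^i$ with $|i|\le j$. Hence $\|Q^j\|\le c_3a$ for $0\le j\le a$. The primed matrix satisfies $\|Q'-Q\|\le\eta_k$, and expanding its $a$-th power gives
$$
\|Q'^a-Q^a\|\le\sum_{i\ge1}\binom ai\eta_k^i(c_3a)^{i+1}\le c_3a\big(e^{c_3a^2\eta_k}-1\big).
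$$
This proves \eqref{error}.

If $c_1$ is large enough, induction gives $\eta_k\le c_2^{2m}e^{30m}\eta_0\le1$ for all $k\le2m$. Hence $|\tr W'_k|\le L+1$ throughout, and $W'_{2m}\infty$ lies within $2mr_0$ of $B'\infty$. By \eqref{sep}, applied in the fixed group $\langle A',B'\rangle$, there are $O(m^2)$ possibilities for this point. It determines the homology class of $W'_{2m}$, hence the number $[0;a_1,\dots,a_{2m}]$. A rational number has only one continued fraction of a given length, so the word is determined.
\end{proof}

\noindent{\bf The set $\Theta$.} For large $n$ put
$$
\delta=\frac1{100c_1},\qquad m=\Big\lfloor\frac{\log n}{3c_1}\Big\rfloor,\qquad J=\Big\lfloor\frac nm\Big\rfloor,\qquad k_j=2mj .
$$
We say that a set $E\subset\Com$ \emph{displays} $\theta=[0;a_1,a_2,\dots]$ \emph{at level} $n$ if there is a normalised pair such that, with the notation \eqref{W}, we have $|\omega_0|\le n$ and $|\omega_{k_{j+1}}-\omega_{k_j}|\le m^2$ for $0\le j<J$, and at least $J/2$ of the indices $k=k_j$, $0\le j<J$, have the following properties.
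\begin{enumerate}[(1)]
\item The word $(a_{k+1},\dots,a_{k+2m})$ is admissible for $(W_{k-1},W_k)$.
\item Each marker of $(W_{k-1},W_k)$ is within $n^{-1/2}$ of a point of $E$.
\item $E\cap B(\omega_k,r_0+3)$ is covered by $n^{3\delta}$ sets of diameter at most $n^{-1/2}$.
\end{enumerate}
Distances in $\Com$ are Euclidean.

\begin{lemma}\label{lem:display}
For large $n$ and any $E$, the numbers displayed by $E$ at level $n$ lie in a set of measure at most $2^{-n/3}$.
\end{lemma}

\begin{proof}
Let $w_j$ be a point of $\mathbb Z[i]$ nearest to $\omega_{k_j}$, and let $I$ be the set of those $j$ for which (1)--(3) hold. There are $O(n^2)\,O(m^4)^J\,2^J=2^{o(n)}$ possibilities for $(w_j)$ and $I$. Fix one.

For $j\in I$ fix a maximal subset of $E\cap B(w_j,r_0+2)$ with mutual distances greater than $n^{-1/2}$. By (3) it has at most $n^{3\delta}$ points, and by (2) each of the three markers is within $2n^{-1/2}\le e^{-c_1m}$ of one of them. By (1) and Lemma \ref{lem:read}, the word $(a_{k_j+1},\dots,a_{k_j+2m})$ belongs to a list which depends only on $E$, $n$ and $w_j$, and which has at most $c_1m^2n^{9\delta}\le2^{m-1}$ entries.

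For Lebesgue measure, the conditional probability that $2m$ consecutive partial quotients take prescribed values, given the earlier ones, is at most $2\cdot4^{-m}$. Indeed, the conditional density of the tail of the continued fraction is at most $2$, and a cylinder of order $2m$ has length at most $4^{-m}$ \cite{Khinchin}. Each $j\in I$ therefore contributes a factor $2^{-m}$. The total measure is at most $2^{o(n)}2^{-mJ/2}\le2^{-n/3}$.
\end{proof}

For a program $\Pro$ and an integer $l$, let
$$
E(\Pro,l)=\{\zeta\in\Com:\dist(\zeta,\Ca(\Pro)\cap\Com)\ge2^{-l}\}.
$$
There are at most $n2^{n/4+1}$ such sets with $\ell(\Pro)<n/4$ and $1\le l\le n$. We define $\Theta$ as the set of irrational $\theta\in(0,1)$ such that, for all large $n$, none of these sets displays $\theta$ at level $n$, and
\begin{equation}\label{khinchin}
\log a_1+\dots+\log a_{2n}\le2n .
\end{equation}
The first condition holds almost everywhere by Lemma \ref{lem:display} and the Borel--Cantelli lemma. So does the second, by Khinchin's theorem that the averages of $\log a_k$ tend almost surely to $0.98\ldots$ \cite{Khinchin}.

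\medskip
\noindent{\bf The holes of the limit set.} Let $\Gamma$ be as in the theorem, with $\theta\in\Theta$. Put $\nu=1$ in case (i) and $\nu=2$ in case (ii). Conjugate $\Gamma$ so that the generators of the end form a normalised pair, and define $W_k$ and $\omega_k$ from $\theta$. By \eqref{pivot}, $\omega_{k+1}-\omega_k=O(1)$.

We use the upper half-space model. The cusp bordering the end has rank one and its group is generated by $K$. It lifts to a horoball $\{(\zeta,t):t\ge t_0\}$. The point $\hat\omega_k=(\omega_k,t_0)$ lies on a geodesic joining two limit points, so it projects to $Z$. By \eqref{sep}, the points $\omega_k$ with $k$ large are $1/(2L^2)$-separated modulo $2$. Together with Lemma \ref{lem:thin}(a), this shows that for every $F\subset M$
\begin{equation}\label{spread}
\#\{k:\hat\omega_k\text{ projects into }F\}=O(N(F)).
\end{equation}

\begin{remark}\label{rem:rate}
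Since $d(o,\hat\omega_k)\le2\log k+O(1)$, it follows that $N(C\cap B(o,t))$ is at least a constant times $e^{t/2}$. This holds for any punctured torus end.
\end{remark}

The next lemma says that, near most markers, the visible holes form very few clusters.

\begin{lemma}\label{lem:sparse}
Let $b>0$. For all but $O(n^{1-\delta/4})$ indices $k\le2n$, the set
$$
\{\zeta\in B(\omega_k,r_0+3):\dist(\zeta,\Lambda)\ge bn^{-\nu}\}
$$
is covered by $O(n^{2\delta})$ discs of radius $O(n^{-1+\delta})$. The constants depend on $b$.
\end{lemma}

\begin{proof}
Let $\zeta$ belong to this set and put $\rho=\dist(\zeta,\Lambda)\le r_0+3$. The point $(\zeta,\rho)$ is not interior to $\tilde C$. It is at bounded distance from the vertical line over a limit point nearest to $\zeta$, and this line lies in $\tilde C$. Hence $(\zeta,\rho)$ is at bounded distance from a point $p\in\partial\tilde C$, and
\begin{equation}\label{hole}
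d(\hat\omega_k,p)\le\nu\log n+O(1).
\end{equation}
We shall prove the following, for all $k$ outside an exceptional set of the stated size.
\begin{itemize}
\item[$(*)$] Some lift $H$ of a cusp is within $\delta\log n+O(1)$ of $\hat\omega_k$, and contains a point $(\zeta,t)$ with $t=O(1)$ at depth at least $(1-\delta)\log n-O(1)$.
\end{itemize}
This is enough. For large $n$ the horoball $H$ is not based at $\infty$. Its Euclidean diameter is thus at most $t_0$, and by the first part of $(*)$ it is at least $const\times n^{-\delta}$. By the second part, $\zeta$ is within $O(n^{-1+\delta})$ of its base point. Disjoint horoballs of this size have base points at least $const\times n^{-\delta}$ apart, so $O(n^{2\delta})$ of them can occur.

\emph{Case (i).} Call $k$ exceptional if $\hat\omega_k$ projects into $B(o,(2-\delta)\log n)$. By \eqref{spread} and Theorem \ref{thm:growth}(a), applied with $\delta/8$, there are $O(n^{1-\delta/4})$ such indices. For the others, \eqref{bdry} and \eqref{hole} give $\tau(p)\ge(1-\delta)\log n-O(1)$. The lift of a cusp which contains $p$ is within $d(\hat\omega_k,p)-\tau(p)$ of $\hat\omega_k$. This proves $(*)$.

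\emph{Case (ii).} Each degenerate end has a neighbourhood which lifts isometrically to the quotient of $\Hy$ by a punctured torus group. We use two facts about these quotients. First, the boundaries of the tubes far out in a degenerate end have bounded diameter \cite[Sections 1.2 and 9]{Minsky}. Second, the points of the thick part of the core which are joined to a given one by a thick path of length at most $r$, where $r\ge1$, fill a volume $O(r)$ \cite[Volume Growth Theorem]{BCM}. The value of $\mu$ is immaterial here, since the thick parts for two values lie at bounded distance from each other.

All but finitely many tubes of $M$ lie far out in the degenerate ends. So there is $D\ge D_0$ larger than the diameter of every tube boundary. After its last visit to a suitable compact set, a $D$-chain starting at $o$ stays far out in one end, and by Lemma \ref{lem:thin}(a) each of its steps can be replaced by a thick path of bounded length. By the second fact, the endpoints of the $D$-chains with at most $r$ steps starting at $o$ form a set with $N=O(r)$.

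Call $k$ exceptional if the projection of $\hat\omega_k$ is joined to $o$ by a geodesic of length at most $3\log n$, all of whose cusp crossings have length at most $(2-\delta)\log n$. Apply Lemma \ref{lem:chain} to the cusp crossings and jump over each tube in one step. This gives a $D$-chain with $O(n^{1-\delta/2}\log n)$ steps. By \eqref{spread}, there are $O(n^{1-\delta/4})$ exceptional indices.

Suppose that $k$ is not exceptional. Since $\partial C$ is compact, $p$ is at bounded distance from some $\gamma o$. The geodesic $[\hat\omega_k,\gamma o]$ has length at most $2\log n+O(1)$. For large $n$ it must therefore cross a lift $H$ of a cusp along a segment of length $u\ge(2-\delta)\log n$. This segment starts within $\delta\log n+O(1)$ of $\hat\omega_k$, and its midpoint has depth $\log\cosh(u/2)\ge u/2-1$. The whole geodesic stays at bounded distance from the vertical segment between $(\zeta,t_0)$ and $(\zeta,\rho)$. This proves $(*)$.
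\end{proof}

Conversely, there is a visible hole next to most markers. Let $k\le2n$ be even, so large that \eqref{pivot} holds for $k-1$ and $k$, and suppose that $|\omega_k|\ge n^{2/3}$. By the separation modulo $2$, this excludes $O(n^{2/3})$ even indices. In case (i), $\Omega$ contains a half-plane, hence for large $n$ a disc of radius $n$ with centre $\zeta_0=O(n)$. In case (ii) take a fixed disc in $\Omega$, with centre $\zeta_0$.

Let $g$ be one of $W_{k-1}$, $W_k$, $W_{k-1}W_k$. Its pole $g^{-1}\infty=\omega_k+O(1)$ belongs to $\Lambda$. In both cases the distance $s=|\zeta_0-g^{-1}\infty|$ lies between $n^{2/3}/2$ and $O(n)$. We have
$$
|g\zeta_0-g\infty|=|c(g)|^{-2}s^{-1},\qquad|g'(\zeta_0)|=|c(g)|^{-2}s^{-2},
$$
and $|c(g)|$ is bounded above and below. By Koebe's one-quarter theorem there is $b>0$ such that, for large $n$,
\begin{equation}\label{visible}
|g\zeta_0-g\infty|\le n^{-1/2},\qquad\dist(g\zeta_0,\Lambda)\ge5bn^{-\nu}.
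\end{equation}

\noindent{\bf Conclusion.} All the points considered above have modulus $O(n)$. In that region a small spherical distance $\eps$ corresponds to a Euclidean distance $O(n^2\eps)$. Let $\eps_n=c\,n^{-2-\nu}$ and suppose that $\disth(\Ca(\Pro),\Lambda)<\eps_n$. If $c>0$ is small enough, the Euclidean distances to $\Lambda$ and to $\Ca(\Pro)$, truncated at $1$, differ in that region by at most $bn^{-\nu}$. Choose $l$ with $2bn^{-\nu}\le2^{-l}\le4bn^{-\nu}$. For large $n$ we have $1\le l\le n$.

We claim that $E(\Pro,l)$ displays $\theta$ at level $n$, for large $n$. The conditions on $\omega_0$ and on the increments hold since $\omega_{k+1}-\omega_k=O(1)$. By \eqref{pivot} and \eqref{khinchin}, property (1) fails for at most $n/(5m)+O(1)$ values of $j$. By \eqref{visible}, property (2) fails for $O(n^{2/3})$ values. By Lemma \ref{lem:sparse}, property (3) fails for $O(n^{1-\delta/4})$ values. The sum is less than $J/2$, which proves the claim.

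By the definition of $\Theta$, it follows that $\ell(\Pro)\ge n/4$. Thus $\Delta(\Lambda,\eps_n)\ge n/4$ for all large $n$. Since $\Delta$ is monotone in $\eps$, we obtain $\eps^{-1/(2+\nu)}\preccurlyeq\Delta(\Lambda,\eps)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The groups in (a) exist by \cite[Theorem B]{Minsky}. For each of them $\Omega/\Gamma$ is a punctured torus or a thrice-punctured sphere, and the commutator represents a puncture \cite[Section 3]{Minsky}. It therefore preserves a round disc in $\Omega$ \cite{Ahlfors}. Theorems \ref{thm:upper} and \ref{thm:lower}(i) give the result.

For (b), let $X$ be a closed Riemann surface of genus two and $\mathcal B$ the closure of its Bers slice \cite{Bers}. This is a compact metrisable space. Each $\varphi\in\mathcal B$ determines a normalised univalent map $f_\varphi$ of the unit disc and a marked Kleinian group $\Gamma_\varphi\simeq\pi_1(X)$, both continuous in $\varphi$. The image of $f_\varphi$ is an invariant component of $\Omega_\varphi$ with quotient $X$.

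Take a separating simple closed curve $\alpha$, and irrational laminations $\lambda_1,\lambda_2$ on the two one-holed tori which it bounds. There is a point $\varphi\in\mathcal B$ at which $\alpha$ is parabolic and $\lambda_1,\lambda_2$ are ending laminations \cite{Ohshika}, and it is unique by the ending lamination theorem \cite{BCM}. This group has two punctured torus ends and no other degenerate end. Its parabolic elements are the conjugates of the non-trivial powers of $\alpha$, and $\Omega_\varphi$ is the image of $f_\varphi$. Let $\mathcal P$ be the set of all such points, for all $\alpha$, for which $\lambda_1$ has slope in $\Theta$. By Theorems \ref{thm:upper} and \ref{thm:lower}(ii), every point of $\mathcal P$ satisfies (b).

We prove (c) by applying Baire's theorem in the closure $\overline{\mathcal P}$. Let $g\in\pi_1(X)$ be non-trivial. We first show that the open set where $g$ is not parabolic is dense in $\overline{\mathcal P}$. Let $\varphi\in\mathcal P$ have laminations $\lambda_1,\lambda_2$, and give each of them a transverse measure. Separating curves are dense in the space of projective measured laminations, so there are distinct separating curves $\alpha_j$ converging to $\lambda_1+\lambda_2$. Choose $\varphi_j\in\mathcal P$ at which $\alpha_j$ is parabolic. By continuity of the length function \cite{Brock}, $\lambda_1$ and $\lambda_2$ have length zero at any accumulation point of $(\varphi_j)$, so they are ending laminations there. By uniqueness, $\varphi_j\to\varphi$. The element $g$ is parabolic at $\varphi_j$ for at most one $j$, which proves the density.

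Next, $\psi\mapsto\Lambda_\psi$ is continuous for $\disth$ at each $\varphi\in\mathcal P$. Indeed, a compact subset of $\Omega_\varphi$ lies in the image of $f_\psi$ for $\psi$ near $\varphi$, while loxodromic fixed points are dense in $\Lambda_\varphi$ and move continuously. Given $\varphi\in\mathcal P$ and an integer $j$, choose $\eps<1/j$ with $\Delta(\Lambda_\varphi,2\eps)\ge\eps^{-1/4+1/j}$. For $\psi$ near $\varphi$ we have $\disth(\Lambda_\psi,\Lambda_\varphi)<\eps$, and so
$$
\Delta(\Lambda_\psi,\eps)\ge\Delta(\Lambda_\varphi,2\eps)\ge\eps^{-\frac14+\frac1j}.
$$
For each $j$, this inequality therefore holds with some $\eps<1/j$ on a dense open subset of $\overline{\mathcal P}$. A point which lies in all the dense open sets we have found has no parabolic elements and satisfies $\limsup e(\Gamma,\eps)\ge1/4$. The reverse inequality is \eqref{up4}. \qed

\subsection{Proof of Theorem \ref{thm:growth}}

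We first show that chains spread at a polynomial rate. For incompressible ends this follows from \cite{BCM}. We give a direct argument which covers all ends, since the degree of the polynomial will not matter.

\medskip
\noindent{\bf Preliminaries.} By the tameness theorem \cite{Agol,CG} and \cite{Can93}, each degenerate end is simply degenerate. A product neighbourhood of the end, extended into the adjacent cusps, is a subset $U\simeq\Sigma\times[0,\infty)$ of $M$, where $\Sigma$ is a surface of finite type. A \emph{simplicial hyperbolic surface} is a map $f:\Sigma\to M$ which is totally geodesic on the faces of a triangulation, with angles at least $2\pi$ around the interior vertices. For the induced metric, $f$ is $1$-Lipschitz, and $\Sigma$ has curvature at most $-1$ and area at most $2\pi|\chi(\Sigma)|$. We use Canary's Filling Theorem in the form given by its proof \cite{Can96}.

\begin{itemize}
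\item[(F)] There is a smaller neighbourhood of the end such that, for each finite subset $F$ of it, there is a proper homotopy $f_s:\Sigma\to U$, $0\le s\le1$, through simplicial hyperbolic surfaces homotopic in $U$ to $\Sigma\times\{0\}$, which has odd degree over every point of $F$.
\end{itemize}
The homotopy is obtained by interpolating from a surface beyond $F$ towards a fixed surface, and stopping if necessary before leaving $U$. By the bounded diameter lemma, the last surface lies on the near side of $F$.

Here is a discrete counterpart. A \emph{sweep} of a finite graph is a finite sequence of colourings of its vertices by $0$, $1$ and $\star$, which starts with all vertices coloured $0$ and ends with all vertices coloured $1$. We require that no edge ever joins a $0$ to a $1$, and that no vertex changes between $0$ and $1$ in a single step. The \emph{width} of the graph is the least $w$ for which some sweep has at most $w$ stars at each step. It is positive if the graph is non-empty, and it does not increase on passing to a subgraph. The next proof adapts the three-branch argument of Parsons \cite{Parsons} from graph searching.

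\begin{lemma}\label{lem:tree}
A rooted tree of height at most $r$, with degrees at most $b$ and width at most $w$, has at most $(4b(r+1))^w$ vertices.
\end{lemma}

\begin{proof}
We claim that a tree of width at most $w$ cannot contain three disjoint subtrees $G_1,G_2,G_3$ of width $w\ge1$, any two of which are joined by a path avoiding the third. Consider a sweep with at most $w$ stars. When $G_i$ has no star, it has a single colour. Between two consecutive such times with different colours, $G_i$ undergoes a sweep (possibly with $0$ and $1$ exchanged). At some intermediate time it therefore carries all $w$ stars. Choose one such time and call it a switch of $G_i$. At that time the two other subtrees and the path joining them have no star, so these two subtrees have the same colour.

Record the parities of the numbers of switches so far as a vector in $\{0,1\}^3$. Its $i$-th coordinate is the colour of $G_i$ whenever $G_i$ has no star. The vector passes from $(0,0,0)$ to $(1,1,1)$. It changes one coordinate at a time, and only when the two others agree. But such a change never leads from a vector with one $1$ to a vector with two. This proves the claim.

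Call a vertex heavy if the subtree formed by it and its descendants has width $w$. Ancestors of heavy vertices are heavy. By the claim, at most two heavy vertices have no heavy child, so there are at most $2(r+1)$ heavy vertices. The other vertices form at most $2b(r+1)$ rooted trees of width at most $w-1$. The lemma follows by induction on $w$.
\end{proof}

\begin{lemma}\label{lem:poly}
There is $\kappa\ge1$ such that the endpoints of the $D_0$-chains with at most $r$ steps starting at $x\in Z$ form a set with $N=O((1+r)^\kappa)$, uniformly in $x$.
\end{lemma}

\begin{proof}
Take a maximal $\mu/2$-separated subset of $Z$, and join two of its points when their distance is at most $D=D_0+1$. This graph has bounded degrees, and $D_0$-chains are shadowed by paths in it. A ball of radius $r$ in a graph has a spanning tree of height at most $r$. By Lemma \ref{lem:tree}, it suffices to bound the width of the finite subgraphs.

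All but finitely many vertices lie far out in a degenerate end. Here ``far out'' means that (F) applies, that the ball of radius $D+1$ around the vertex lies in $U$, and that no edge leads to another end. The last condition can be met because, by Lemma \ref{lem:thin}(a), adjacent vertices are joined by thick paths of bounded length. We may keep stars on the finitely many other vertices while we sweep the ends one after another. It is thus enough to treat a finite set $F$ of vertices far out in one end. Let $(f_s)$ be given by (F).

Only a bounded number of points of $F$ lie within $D$ of a given surface $f_s(\Sigma)$. Indeed, suppose that $f_s(\sigma)$ is within $D$ of $F$. Then $f_s(\sigma)$ is the centre of an embedded ball in $U$ of a radius $\rho>0$ depending only on $D$ and $\mu$. Since $f_s$ is $\pi_1$-injective as a map to $U$, no essential loop through $\sigma$ is shorter than $2\rho$. The ball of radius $\rho$ around $\sigma$ therefore has area at least $\pi\rho^2$. If we choose one such ball for each of the points of $F$ in question, these balls have bounded overlap. The bound on the area of $\Sigma$ then bounds their number.

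At time $s$, put stars on the points of $F$ within $D$ of $f_0(\Sigma)\cup f_s(\Sigma)\cup f_1(\Sigma)$. Colour every other point by the degree modulo $2$, over that point, of the homotopy restricted to $[0,s]$. Adjacent vertices without stars get the same colour, since a shortest path between them misses $f_0(\Sigma)\cup f_s(\Sigma)$. The homotopy is proper, so along a fine enough subdivision of $[0,1]$ no vertex changes directly between $0$ and $1$. Only $0$ and $\star$ occur at $s=0$, and only $1$ and $\star$ at $s=1$. Adding the two constant colourings, we obtain a sweep with a bounded number of stars.
\end{proof}

\noindent{\bf Growth of the thick part.} We now remove the dependence on $\kappa$. Put
$$
\Phi(t)=\sup_{x\in Z}N(Z\cap B(x,t)),\qquad h=\limsup_{t\to\infty}\frac{\log\Phi(t)}t .
$$
Comparison with $\Hy$ gives $h\le2$. We claim that $h\le1/2$.

Let $x\in Z$ and $y\in Z\cap B(x,t)$, and join them by a shortest geodesic. Suppose first that all its crossings have length at most $t/\kappa$. By Lemma \ref{lem:chain}, $y$ is reached by a $D_0$-chain with $O((1+t)e^{t/(2\kappa)})$ steps. By Lemma \ref{lem:poly}, these points $y$ form a set with $N=O((1+t)^\kappa e^{t/2})$.

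Otherwise there are a crossing $[p,q]$ and non-negative integers $t_1,u,t_2$ with
\begin{equation}\label{split}
t_1+u+t_2\le t+3,\qquad u\ge t/\kappa,
\end{equation}
such that $d(x,p)\le t_1$, the crossing has length at most $u$, and $d(q,y)\le t_2$. Fix these integers. The possible points $p$ are covered by $\Phi(t_1)$ sets of diameter at most $\mu$. Fix one of these sets and a possible point $p'$ in it, say $p'\in\partial T$. If $p$ lies in the same set, then $q\in T(p',u+1)$. By Lemma \ref{lem:thin}(b), the possible points $q$ are then covered by $O((1+u)e^{u/2})$ sets of diameter at most $\mu$. For each of these, the possible points $y$ are covered by $\Phi(t_2+1)$ sets. Altogether,
$$
\Phi(t)=O\Big((1+t)^\kappa e^{t/2}+(1+t)^4\max\ \Phi(t_1)\,e^{u/2}\,\Phi(t_2+1)\Big),
$$
where the maximum is over the triples satisfying \eqref{split}.

Suppose that $h>1/2$. For $h'>h$ we have $\Phi(s)=O(e^{h's})$, and the last estimate gives
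$$
h\le\max\Big\{\frac12,\ h'-\frac{h'-1/2}{\kappa}\Big\}.
$$
Letting $h'$ decrease to $h$, we reach a contradiction. Hence $\Phi(t)=O(e^{(1/2+\delta)t})$ for every $\delta>0$.

\medskip
\noindent{\bf Adding the thin part.} Let $x\in Z$. A shortest geodesic from $x$ to a point of $C\setminus Z$ has a last point in $Z$, after which it stays in one thin component. Covering the possible last points as above and using Lemma \ref{lem:thin}(b), we find for integer $t$
\begin{equation}\label{thickcentre}
N(C\cap B(x,t))=O\Big(\sum_{u=0}^{t}\Phi(t-u+1)\,(1+u)\,e^{u/2}\Big)=O\big(e^{(\frac12+\delta)t}\big),
\end{equation}
uniformly in $x\in Z$. This proves (a), since a change of base point only affects the constant. It also proves (b) for $y\in Z$.

Finally, let $y\in C$ lie in a thin component $T$. A shortest geodesic from $y$ to a point of $C\cap B(y,t)$ either stays in $T$, and then ends in $T(y,t)$, or it first reaches $Z$ after a length in $[u-1,u]$, for some integer $u$, at a point of $T(y,u)$. By Lemma \ref{lem:thin}(b) and \eqref{thickcentre},
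$$
N(C\cap B(y,t))=O\Big(\sum_{u=0}^{t}(1+u)\,e^u\,e^{(\frac12+\delta)(t-u)}\Big)=O\big(e^{(1+\delta)t}\big).
$$
This proves (b). \qed

\end{document}
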